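# Sparse Quadratic Objectives with No Sparse Factor: Lower Bounds for Transforming Convex Quadratic Second-Order Cone Programs

Claude

*Autonomous unpublished manuscript*

Lower bounds are proved for the transformation of a convex quadratic second-order cone program in which the objective matrix $Q$ is replaced by a factor $B$ with $B^TB=Q$. For each fixed $\delta>0$, we construct positive definite matrices of order $n$, with at most $n^\delta$ nonzeros per row and condition number independent of $n$, for which every factor of any shape has $\Omega(n^2)$ nonzeros. With four nonzeros per row and unrestricted conditioning, the bound is $\Omega(n^2/\log^2 n)$. Both results extend to factors that are accurate within a ratio fixed in advance. We also give sparse matrices for which every exact second-order cone description of the objective, with any auxiliary variables, has $\Omega(n^2)$ symbolic Cholesky fill. Thus the storage advantage of the alternating direction method of Mu and Zhang can be almost a factor of $n$.

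## 1. Introduction

This paper concerns the convex quadratic second-order cone programming problem with bounded constraints

$$\min\ \tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\in K,\quad l\le x\le u. \tag{1}$$

Here $Q\in\mathbb R^{n\times n}$ is positive semidefinite, $A\in\mathbb R^{m\times n}$, and $K$ is a product of second-order cones. Any matrix $B$ with $B^TB=Q$ turns (1) into the linear conic problem

$$\min\ t+c^Tx\quad\text{s.t.}\quad \sqrt{(t-1)^2+2\|Bx\|^2}\le t+1,\quad Ax=b,\quad x\in K,\quad l\le x\le u. \tag{2}$$

Mu and Zhang [1] solve (1) by a modified alternating direction method (MADM), which uses $Q$ only in matrix-vector products. They name two costs of applying an interior-point method to (2) instead: the square root of $Q$ and the Schur complement matrix. In their tests the interior-point solver runs out of memory for $n>2000$. Other splitting methods also keep the quadratic objective [2], and their local convergence is studied in [3]. We ask how large the advantage reported in [1] can be. A factor never needs more than $n(n+1)/2$ entries, so the question is whether a sparse $Q$ can force a number close to this.

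Lipton, Rose, and Tarjan [4] showed that some sparse matrices have quadratic Cholesky fill under every ordering. This does not answer the question, because $B$ need not be triangular or square. For example, a graph Laplacian has a factor with two nonzeros per edge, however large its fill. Matrices having factors with two nonzeros per row are characterized in [5].

The closest result is due to Kumar and Volk [6], who give explicit positive semidefinite matrices whose factors all have $\Omega(n^2)$ nonzeros. Their argument uses a range that contains no sparse nonzero vector, so the matrices are singular and are themselves dense. Matrices whose small principal submatrices are positive semidefinite are studied in [7], and they underlie the integrality gaps for sparse graphs in [8]. Lower bounds on cone representations and on the treewidth of formulations of other sets appear in [9, 10]. We know of no earlier bound near $n^2$ for arbitrary factors of a sparse matrix.

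In this paper, we obtain such bounds. First we give a criterion based on a sparse indefinite form that is nonnegative on a subspace defined by sparse equations. Then we meet the criterion in two ways. A tensor product gives $\Omega(n^2)$ with $n^\delta$ nonzeros per row and bounded condition number. Polynomial interpolation gives $\Omega(n^2/\log^2n)$ with four nonzeros per row, without control of the condition number. Finally, we bound the symbolic fill for exact descriptions with auxiliary variables and compare these costs with those of MADM.

Several ideas are borrowed. The criterion is a quantitative form of the kernel argument of [6], applied inside a subspace. Closed sets and extension in product codes come from [11], and products of pairs of nested codes are used for quantum codes in [12]. We use a polynomial argument from line percolation [13] and the principle of polynomial secret sharing [14]. The rank argument for auxiliary variables follows the idea of Abelson [15].

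## 2. The Size of a Factor and a Criterion for Dense Factors

In this section, we reduce the lower bounds to a property of two subspaces.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $P_Z$ for the projection onto $Z$, and $\operatorname{nnz}(B)$ for the number of nonzero entries of $B$. For $Q\succ0$ and $\tau\ge1$, define

$$s_\tau(Q)=\min\{\operatorname{nnz}(B): Q\preceq B^TB\preceq\tau Q\}, \tag{3}$$

where $B$ is real and has any number of rows. Exact factors correspond to $\tau=1$. Multiplying $Q$ by a positive number does not change $s_\tau(Q)$.

**Lemma 1.** *Let $Q\succ0$ have order $n$ and condition number at most $\kappa$.*

*(i) If $E$ has full column rank and at most one nonzero per row, then $s_\tau(E^TQE)\le s_\tau(Q)$. In particular, passing to a principal submatrix does not increase $s_\tau$.*

*(ii) There is an integer matrix $Q'\succ0$ with no new nonzero positions, condition number at most $2\kappa$, entries at most $4\kappa n$ in absolute value, and $s_\tau(Q')\ge s_{2\tau}(Q)$.*

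*Proof.* For (i), replace $B$ by $BE$ and note that $\operatorname{nnz}(BE)\le\operatorname{nnz}(B)$.

For (ii), scale so that $I\preceq Q\preceq\kappa I$. Round the entries of $2nQ$ symmetrically to nearest integers and add $nI$. The rounding error has norm at most $n/2$, so the resulting matrix satisfies $2nQ\preceq Q'\preceq4nQ$. All the claims follow. □

Now let $Z=V\oplus H\subset\mathbb R^n$ be an orthogonal sum of subspaces, with $\ell=\dim H\ge1$. Let $J$ and $C$ be symmetric matrices, and let $k,\Gamma\ge1$. We consider three conditions.

(a) $P_ZJP_Z\succeq P_H$ and $P_VJP_V=0$.

(b) $CP_Z=0$ and $C\succeq I-P_Z$.

(c) $\|P_Z\phi\|\le\Gamma\|P_V\phi\|$ whenever $\phi$ has fewer than $k$ nonzeros.

**Lemma 2.** *Suppose that (a)–(c) hold, and put*

$$\varepsilon=\frac{\ell}{2\tau\Gamma^2n},\qquad M=\|J\|+\frac{2\|J\|^2}{\varepsilon},\qquad Q=J+\varepsilon I+MC. \tag{4}$$

*Then $Q\succeq(\varepsilon/2)I$ and $s_\tau(Q)\ge k\ell/2$.*

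*Proof.* Write $x=z+v$ with $z\in Z$ and $v\perp Z$. By (a),

$$x^TJx\ge-2\|J\|\|z\|\|v\|-\|J\|\|v\|^2\ge-\tfrac\varepsilon2\|z\|^2-M\|v\|^2. \tag{5}$$

By (b), $x^TCx\ge\|v\|^2$. This proves the first claim.

Let $Q\preceq B^TB\preceq\tau Q$, and suppose that $h$ rows of $B$ have at least $k$ nonzeros. Let $H'$ consist of the vectors in $H$ orthogonal to those rows. Every row $\phi$ satisfies $\|P_{H'}\phi\|\le\Gamma\|P_V\phi\|$: the left side is zero for the $h$ dense rows, and (c) applies to the others. Summing over the rows and using (a) and (b), we have

$$\ell-h\le\dim H'\le\operatorname{tr}(P_{H'}Q)\le\sum_\phi\|P_{H'}\phi\|^2\le\Gamma^2\sum_\phi\|P_V\phi\|^2\le\tau\Gamma^2\operatorname{tr}(P_VQ). \tag{6}$$

Since $\operatorname{tr}(P_VQ)=\varepsilon\dim V\le\varepsilon n$, the last term is at most $\ell/2$. Hence $h\ge\ell/2$. □

## 3. The Construction of the Subspaces

In this section, we satisfy (a)–(c) with sparse $J$ and $C$ and with large $k$ and $\ell$.

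### 3.1. The Basic Subspaces

We use the following estimate for random projections.

**Lemma 3** (see [16, Lemma 5.1] and [17]). *There is an absolute constant $c_0>0$ with the following property. Let $U$ be a uniformly distributed $r\times p$ matrix with orthonormal rows, and fix a set of $d<r$ coordinates. With probability at least $1-2\cdot24^de^{-c_0r}$, every $\xi$ supported on that set satisfies*

$$\tfrac12\sqrt{r/p}\,\|\xi\|\le\|U\xi\|\le\tfrac32\sqrt{r/p}\,\|\xi\|. \tag{7}$$

**Lemma 4.** *For each $\nu\in(0,1)$ there is $\eta\in(0,1)$ such that the following holds for all large $q$. There are an orthogonal sum $Z=V\oplus H\subset\mathbb R^q$ and a diagonal matrix $J$ with $\dim H\ge q/2$, $\|J\|\le1$, and $P_ZJP_Z=P_H$. Moreover, every $\phi$ with at most $\eta q$ nonzeros satisfies*

$$\|\phi-P_Z\phi\|\le\nu\|\phi\|,\qquad \|P_V\phi\|\ge\frac{\nu^2}{40}\|\phi\|. \tag{8}$$

*Proof.* Put $r=\lfloor\nu^2q/10\rfloor$, $p=q-r$, and $d=\lfloor\eta q\rfloor$, where $\eta<\nu^2/25$. Then $r/p\le\nu^2/9$, and $r-d\ge\nu^2q/25$ for large $q$.

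Apply Lemma 3 to a random $U$ and to each submatrix obtained by deleting $d$ rows, for every set of $d$ coordinates. The total failure probability is at most $4\binom qd^224^de^{-c_0(r-d)}$. This is less than one when $\eta$ is small in terms of $\nu$ and $q$ is large. Hence there is $U$ with $UU^T=I$ such that

$$\|U\xi\|\le\frac\nu2\|\xi\|,\qquad\|U\xi+\zeta\|\ge\frac\nu{10}\|\xi\| \tag{9}$$

whenever $\xi\in\mathbb R^p$ and $\zeta\in\mathbb R^r$ have at most $d$ nonzeros each. The second inequality follows by deleting the rows on which $\zeta$ is supported.

With $\theta=2/\nu$, define

$$\begin{aligned}Z&=\{(x,\theta Ux):x\in\mathbb R^p\},& V&=\{(U^Tw,\theta w):w\in\mathbb R^r\},\\ H&=\ker U\times\{0\},& J&=\operatorname{diag}(I_p,-\theta^{-2}I_r).\end{aligned} \tag{10}$$

Then $Z$ is the orthogonal sum of $V$ and $H$, and $\dim H=p-r\ge q/2$. For $z=(x,\theta Ux)$, we have $z^TJz=\|x\|^2-\|Ux\|^2=\|P_Hz\|^2$.

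Let $\phi=(\xi,\zeta)$ have at most $d$ nonzeros. Since $Z^\perp=\{(\theta U^Tw,-w)\}$,

$$\|\phi-P_Z\phi\|=\frac{\|\theta U\xi-\zeta\|}{\sqrt{1+\theta^2}}\le\frac\nu2(\|\xi\|+\|\zeta\|)\le\nu\|\phi\|. \tag{11}$$

Next put $h=\|U\xi+\theta\zeta\|$. From (9), $\|\xi\|\le10h/\nu$ and $\theta\|\zeta\|\le h+\|U\xi\|\le6h$. Thus $\|\phi\|\le13h/\nu$, and

$$\|P_V\phi\|=\frac h{\sqrt{1+\theta^2}}\ge\frac{\nu h}3\ge\frac{\nu^2}{39}\|\phi\|. \tag{12}$$

□

### 3.2. The Tensor Product

Fix $L\ge1$, and set $\nu_1=1/2$, $\sigma_i=\nu_i^2/40$, and $\nu_{i+1}=\sigma_i/4$. These choices give

$$\sum_{i>j}\nu_i\le\frac{\sigma_j}2. \tag{13}$$

For $i=1,\dots,L$ and a common large $q$, take $Z_i,V_i,H_i,J_i$ from Lemma 4 with $\nu=\nu_i$. Let $\eta$ be the smallest of the corresponding constants, and put $d=\lfloor\eta q\rfloor$. Write

$$Z^{(j)}=Z_j\otimes\cdots\otimes Z_L,\qquad H^{(j)}=H_j\otimes\cdots\otimes H_L. \tag{14}$$

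We view their elements as functions on the grid $[q]^{L-j+1}$, where $[q]=\{1,\dots,q\}$ and the directions are numbered $j,\dots,L$. A *line* in direction $i$ consists of $q$ points that differ only in that coordinate. A set is *closed* if every line either lies in it or meets it in at most $d$ points. Intersections of closed sets are closed.

**Lemma 5.** *Let $S$ be a closed proper subset of $[q]^{L-j+1}$, and let $z\in Z^{(j)}$. There is $z'\in Z^{(j)}$ such that*

$$z'|_S=0,\qquad z-z'\perp H^{(j)},\qquad\|z'\|\le\Gamma_j\|z\|,\quad\text{where }\Gamma_j=\prod_{i=j}^L\Big(1+\frac2{\sigma_i}\Big). \tag{15}$$

*Proof.* We use downward induction on $j$. For $j=L+1$, the grid is one point and both spaces are $\mathbb R$. The set $S$ is empty, and we take $z'=z$.

Let $j\le L$, and put $S'=\{a:[q]\times\{a\}\subset S\}$. This set is the intersection of the $q$ slices of $S$, so it is closed and proper in the smaller grid. Expand $z=\sum_\alpha e_\alpha\otimes z_\alpha$ in an orthonormal basis $(e_\alpha)$ of $Z_j$. Apply the induction hypothesis to $S'$ and each $z_\alpha$. We obtain $z''=\sum_\alpha e_\alpha\otimes z'_\alpha\in Z^{(j)}$ with

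$$z-z''\perp H^{(j)},\qquad\|z''\|\le\Gamma_{j+1}\|z\|. \tag{16}$$

In addition, $z''$ vanishes on every line in direction $j$ that lies in $S$.

Set $W_j=V_j$, $W_i=Z_i$ for $i>j$, and $W=W_j\otimes\cdots\otimes W_L$. Let $P_i$ apply the projection onto $W_i$ on every line in direction $i$. These projections commute, and their product is $P_W$.

Let $\mathcal H$ be the space of functions supported on $S$ whose restriction to each line contained in $S$ belongs to $W_i$, where $i$ is the direction of that line. On any other line, a function $\psi\in\mathcal H$ has at most $d$ nonzeros. Applying (8) line by line, we get

$$\|P_j\psi\|\ge\sigma_j\|\psi\|,\qquad\|\psi-P_i\psi\|\le\nu_i\|\psi\|\quad(i>j). \tag{17}$$

Together with (13), this gives

$$\|P_W\psi\|\ge\|P_j\psi\|-\sum_{i>j}\|\psi-P_i\psi\|\ge\frac{\sigma_j}2\|\psi\|. \tag{18}$$

The map $g\mapsto g\,1_S$ sends $W$ into $\mathcal H$, and its adjoint is the restriction of $P_W$ to $\mathcal H$. By (18), the map is onto and has a right inverse of norm at most $2/\sigma_j$.

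Since $z''1_S\in\mathcal H$, there is $g\in W$ with $g=z''$ on $S$ and $\|g\|\le(2/\sigma_j)\|z''\|$. Finally, $W\subset Z^{(j)}$ and $W\perp H^{(j)}$. Hence $z'=z''-g$ satisfies (15). □

**Lemma 6.** *In dimension $q^L$, conditions (a)–(c) can be satisfied with $\ell\ge(q/2)^L$, $k=(d+1)^L$, and $\Gamma=1+\Gamma_1$. The matrix $J$ is diagonal with $\|J\|\le1$. The matrix $C$ has norm at most $L$ and at most $Lq$ nonzeros per row.*

*Proof.* Take $Z=Z^{(1)}$, $H=H^{(1)}$, $V=Z\cap H^\perp$, and $J=J_1\otimes\cdots\otimes J_L$. Then $P_ZJP_Z=P_H$, which gives (a).

Let $\Pi_i$ apply the projection onto $Z_i^\perp$ on every line in direction $i$, and set $C=\sum_i\Pi_i$. The $\Pi_i$ are commuting projections with common kernel $Z$, and each has at most $q$ nonzeros per row. This gives (b) and the claims about $C$.

Suppose that $\phi$ has fewer than $(d+1)^L$ nonzeros. By counting coefficients, some nonzero polynomial of degree at most $d$ in each of $L$ variables vanishes on the support of $\phi$. Its zero set $S$ in $[q]^L$ is closed, and it is proper because $d<q$. Apply Lemma 5 to $S$ and $z=P_Z\phi$. Then $z-z'\in V$ and $\langle\phi,z'\rangle=0$, so

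$$\|z\|^2=\langle\phi,z-z'\rangle\le(1+\Gamma_1)\|P_V\phi\|\,\|z\|. \tag{19}$$

This proves (c). □

### 3.3. The Polynomial Subspaces

The second construction is sparser, but it gives no bound on $\Gamma$.

**Lemma 7.** *Let $r\ge2$ be a power of two. Conditions (a)–(c) can be satisfied in dimension $O(r\log r)$ with $\ell=r/2$ and $k=r/2+1$. The number of nonzeros in each row of $J$ and $C$ is bounded by an absolute constant.*

*Proof.* Evaluate a real polynomial $p$ of degree less than $r$ at the $2r$th roots of unity $\omega_1,\dots,\omega_{2r}$ by the radix-two fast Fourier transform. Introduce one variable for each coefficient of $p$, and two for the real and imaginary parts of each computed value. There are $O(r\log r)$ variables. Each defining equation contains a bounded number of variables, and each variable occurs in a bounded number of equations.

Write these equations as $Fz=0$, and put $Z=\ker F$. We identify $Z$ with the space of polynomials $p$. A large multiple $C$ of $F^TF$ satisfies (b).

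For real $t$, let $\operatorname{ev}_t$ be the functional $p\mapsto p(t)$ on $Z$. A proper subspace of the dual of $Z$ contains $\operatorname{ev}_t$ for at most $r-1$ values of $t$. We can therefore choose $t_1,\dots,t_{r/2}$ successively so that $\operatorname{ev}_{t_j}$ avoids every span of the preceding evaluations and at most $r/2$ coordinate functionals. Indeed, there are finitely many such spans, and each has dimension less than $r$.

Let $V=\{p:p(t_1)=\cdots=p(t_{r/2})=0\}$ and $H=Z\cap V^\perp$. Then $\dim H=r/2$. Suppose that $\phi$ has at most $r/2$ nonzeros and $P_V\phi=0$. As a functional on $Z$, it is a combination of the $\operatorname{ev}_{t_j}$ and also a combination of at most $r/2$ coordinates. By the choice of the points, it is zero, so $P_Z\phi=0$. There are finitely many supports, and hence (c) holds for some $\Gamma$.

Since $\deg p^2<2r$, interpolation gives complex numbers $a_i$, independent of $p$, such that

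$$\sum_{j=1}^{r/2}p(t_j)^2=\sum_{i=1}^{2r}\operatorname{Re}\big(a_i\,p(\omega_i)^2\big). \tag{20}$$

The right side is a quadratic form in our variables with blocks of order two. On $Z$ it equals the left side, which is positive semidefinite with kernel $V$. A large multiple $J$ of its matrix satisfies (a). □

## 4. The Lower Bound Results

In this section, we bound the size of a factor and then the fill for descriptions with auxiliary variables.

**Theorem 8.** *Fix $\delta\in(0,1)$ and $\tau\ge1$. There are constants $c_1,\kappa>0$, depending only on $\delta$ and $\tau$, such that the following holds for all large $n$. Some positive definite integer matrix $Q$ of order $n$ has at most $n^\delta$ nonzeros per row, condition number at most $\kappa$, entries of size $O(n)$, and*

$$s_\tau(Q)\ge c_1n^2. \tag{21}$$

*Proof.* Fix an integer $L>1/\delta$, and put $q=\lfloor n^{1/L}\rfloor$. For large $n$, we have $q^L\ge n/2$ and $Lq+1\le n^\delta$.

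Apply Lemma 2, with $2\tau$ in place of $\tau$, to the data of Lemma 6. In (4),

$$\frac{2^{-L}}{4\tau\Gamma^2}\le\varepsilon\le1,\qquad\frac\varepsilon2I\preceq Q\preceq(2+ML)I. \tag{22}$$

Thus the condition number is bounded in terms of $L$ and $\tau$. In addition, $s_{2\tau}(Q)\ge\frac12(\eta q)^L(q/2)^L\ge\frac18(\eta/2)^Ln^2$.

Scale $Q$ so that its smallest eigenvalue is one, and append an identity block to reach order $n$. Both parts of Lemma 1 now give the result. □

To reduce the number of nonzeros per row, we make copies of the variables.

**Lemma 9.** *Let $I\preceq Q\preceq\kappa I$ have order $n$ and at most $d\ge2$ nonzeros per row. There is $\widehat Q\succ0$ of order $nd$ with at most four nonzeros per row, condition number at most $34d^4\kappa^2$, and $s_\tau(\widehat Q)\ge s_\tau(Q)$ for all $\tau\ge1$.*

*Proof.* Replace each variable by $d$ copies, and assign distinct copies of $x_i$ to the nonzero entries in row $i$. Place $Q_{ij}$ between the copies assigned to $(i,j)$ and $(j,i)$. The resulting symmetric matrix $\widetilde Q$ has at most one nonzero per row, so $\|\widetilde Q\|\le\kappa$.

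Join the copies of each variable by a path, and let $\Delta$ be the Laplacian of these paths. Its nonzero eigenvalues lie in $[d^{-2},4]$. Put $\widehat Q=\widetilde Q+4d^3\kappa^2\Delta$. This matrix has at most four nonzeros per row and norm at most $17d^3\kappa^2$.

Let $E$ send $x$ to the vector of its copies. Then $E^T\widehat QE=Q$ and $\ker\Delta=\operatorname{range}E$. For $z\in\operatorname{range}E$ and $v\perp\operatorname{range}E$, we have

$$(z+v)^T\widehat Q(z+v)\ge\frac{\|z\|^2}d-2\kappa\|z\|\|v\|+(4d\kappa^2-\kappa)\|v\|^2\ge\frac{\|z\|^2+\|v\|^2}{2d}. \tag{23}$$

This bounds the condition number. Lemma 1(i) gives the last claim. □

**Theorem 10.** *Fix $\delta\in(0,1)$ and $\tau\ge1$. For all large $n$, each of the following is attained by a positive definite integer matrix $Q$ of order $n$ with at most four nonzeros per row.*

*(i) The condition number is at most $n^\delta$, the entries have size $O(n^{1+\delta})$, and $s_\tau(Q)\ge n^{2-\delta}$.*

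*(ii) $s_\tau(Q)=\Omega(n^2/\log^2n)$. Here no bound on the condition number or the entries is asserted.*

*Proof.* For (i), put $\delta'=\delta/5$. Take a matrix of order $\lfloor n^{1-\delta'}\rfloor$ from Theorem 8, with parameters $\delta'$ and $2\tau$. After scaling, apply Lemma 9 with $d=\lfloor n^{\delta'}\rfloor$. The result has order at most $n$, condition number $O(n^{4\delta'})$, and $s_{2\tau}=\Omega(n^{2-2\delta'})$.

For (ii), Lemmas 2, 7, and 9 give a matrix of order $O(r\log r)$ with at most four nonzeros per row and $s_{2\tau}\ge r^2/8$. Choose the largest power of two $r$ for which the order is at most $n$. Then $r=\Omega(n/\log n)$.

In both cases, scale, append an identity block, and apply Lemma 1. □

*Remark 11.* These results leave little room for improvement.

- The order $n^2$ is optimal, since $s_\tau(Q)\le n(n+1)/2$.
- Four cannot be replaced by three. The graph of $Q$ would then consist of paths and cycles, and the Cholesky factor would have at most $3n$ nonzeros.
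- For $\tau>1$, the bound $n^\delta$ in Theorem 8 cannot be replaced by $n^{o(1)}$. Choose a polynomial $\pi$ with $s\le\pi(s)^2\le\tau s$ on $[1,\kappa]$. If $I\preceq Q\preceq\kappa I$ has at most $d$ nonzeros per row, then $B=\pi(Q)$ shows that $s_\tau(Q)\le nd^{\deg\pi}$.

A product such as $\pi(Q)x$ can be described sparsely with auxiliary variables, so we now allow them. Let $f(x)=\frac12x^TQx$. A *lift* of $Q$ is a system $Fv=g$, $v\in K'$, where $K'$ is a product of second-order cones and real lines. We require that $x_1,\dots,x_n,t$ are among the coordinates of $v$, and that the solutions project exactly onto

$$\{(x,t):x\in D,\ f(x)\le t\} \tag{24}$$

for some set $D$ with nonempty interior. For instance, $D$ may be $\mathbb R^n$.

A lift has two associated graphs. The *incidence graph* joins each coordinate of $v$ to the equations and the cone in which it occurs. The *Schur graph* joins two equations when they involve the same block of $K'$. It is the pattern of the Schur complement $F\Theta F^T$ for a scaling $\Theta$ with full diagonal blocks.

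We use three standard facts about a graph of treewidth $w$ [18]. Given any marked vertices, some set of at most $w+1$ vertices separates the rest into two sides, each containing at most two thirds of the marked vertices. Every clique lies in a bag of any tree decomposition. Finally, symbolic Cholesky elimination in any order creates a clique with at least $w+1$ vertices.

**Theorem 12.** *For every large even $p$, there is an integer matrix $R$ of order $p$, with four nonzeros per row and $I\preceq R\preceq7I$, that has the following property. If $R$ is a principal submatrix of $Q$, then the incidence graph and the Schur graph of every lift of $Q$ have treewidth $\Omega(p)$. Hence any matrix whose graph contains either of them has a symbolic Cholesky factor with $\Omega(p^2)$ entries under every ordering. The implied constants are absolute.*

*Proof.* For an absolute $h>0$ and all large even $p$, there is a cubic graph on $p$ vertices in which at least $h|S|$ edges leave every set $S$ with $|S|\le p/2$ [19]. Let $R$ be $4I$ plus its adjacency matrix.

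Suppose that the incidence graph has treewidth $w$, and mark the $p$ coordinates belonging to $R$. Take a separator as above and add $t$ to it. We get a set $X$ with $|X|\le w+2$. Let $I_1$ and $I_2$ index the marked coordinates on the two sides. We first show that

$$\rho:=\operatorname{rank}Q_{I_1I_2}\le|X|. \tag{25}$$

Assign to each solution $v$ a vector $\chi(v)\in\mathbb R^X$ as follows.

- For a coordinate in $X$, record its value.
- For an equation in $X$, record the sum of its terms on the first side.
- For a cone in $X$, written as $v_0^2-\sum_iv_i^2\ge0$ with $v_0\ge0$, record the sum of the terms of this quadratic on the first side.

If $\chi(v)=\chi(v')$, exchanging the coordinates of $v$ and $v'$ on the first side produces two solutions. Indeed, a constraint outside $X$ involves only one side and $X$, and the recorded sums preserve the constraints in $X$.

Choose $T_1,T_2$ with $T_1^TQ_{I_1I_2}T_2=-I_\rho$, and fix an interior point $\bar x$ of $D$. For $\xi$ in a small ball of $\mathbb R^\rho$, let $x(\xi)\in D$ be obtained by adding $T_1\xi$ to $\bar x_{I_1}$ and $T_2\xi$ to $\bar x_{I_2}$.

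Suppose that solutions above $(x(\xi),f(x(\xi)))$ and $(x(\xi'),f(x(\xi')))$ have the same $\chi$. Then they have the same $t$. The two exchanged points $x^a,x^b$ satisfy $f(x^a)\le t$ and $f(x^b)\le t$. Thus

$$0\le f(x(\xi))+f(x(\xi'))-f(x^a)-f(x^b)=-\|\xi-\xi'\|^2, \tag{26}$$

and $\xi=\xi'$. The set of all pairs $(\xi,\chi(v))$ obtained in this way is semialgebraic. It projects onto the ball and projects injectively into $\mathbb R^X$. Semialgebraic maps do not increase dimension, and injective ones preserve it [20, Theorem 2.8.8]. This proves (25).

If $|X|\le p/12$, the smaller of $I_1,I_2$ has between $p/4$ and $p/2$ elements. At least $hp/4-3|X|$ edges of the cubic graph then join $I_1$ to $I_2$. Any edge shares an endpoint with, or is joined by an edge to, at most twelve others. A greedy choice therefore keeps at least one thirteenth of these edges as an induced matching. This gives an identity submatrix of $Q_{I_1I_2}$. By (25), $13|X|\ge hp/4-3|X|$. In either case,

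$$w+2\ge\min\{1/12,\ h/64\}\,p. \tag{27}$$

Now take a tree decomposition of the Schur graph. The equations involving one block form a clique, so they lie in some bag. Attach a copy of that bag enlarged by the cone vertex, if there is one. To this copy attach, for each coordinate of the block, a further copy enlarged by that coordinate. We obtain a decomposition of the incidence graph whose width is larger by at most two. Hence the Schur graph also has treewidth $\Omega(p)$. The clique created by elimination gives the bound on the factor. □

## 5. Comparison with the Alternating Direction Method

In this section, we compare these bounds with the cost of MADM on the same objective.

Let $Y=\{y:l\le y\le u\}$ and $\alpha=(1/\beta_2+\gamma_1+\gamma_2/\beta_1)^{-1}$. Here $\beta_1,\beta_2>0$, $\gamma_1>\|Q\|$, and $\gamma_2>\|A\|^2$. The method of [1] updates $w=(x,y,\lambda,\mu)$ by

$$\begin{aligned}x^{k+1}&=P_K\Big[x^k-\alpha\Big(Qx^k-A^T\lambda^k-\mu^k+\tfrac1{\beta_1}A^T(Ax^k-b)+\tfrac1{\beta_2}(x^k-y^k)\Big)\Big],\\ y^{k+1}&=P_Y\big[x^{k+1}-\beta_2(c+\mu^k)\big],\\ \lambda^{k+1}&=\lambda^k-(Ax^{k+1}-b)/\beta_1,\\ \mu^{k+1}&=\mu^k-(x^{k+1}-y^{k+1})/\beta_2.\end{aligned} \tag{28}$$

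Both the storage and the work per iteration are $O(\operatorname{nnz}(Q)+\operatorname{nnz}(A)+n+m)$.

Let $e(w)$ be the KKT residual and $\|\cdot\|_G$ the norm defined in [1, (43)–(46)]. If a KKT point $w^*$ exists, inequality (53) of [1] gives

$$\|e(w^{k+1})\|^2\le c_2\big(\|w^k-w^*\|_G^2-\|w^{k+1}-w^*\|_G^2\big),\qquad k\ge1, \tag{29}$$

where $c_2$ is bounded in terms of $\beta_1,\beta_2,\gamma_1,\gamma_2$.

**Corollary 13.** *Fix $\delta\in(0,1)$ and $\tau\ge1$. For all large $n$ there is a positive definite $Q$ of order $n$ with the following properties. The implied constants depend only on $\delta$, $\tau$, and the bound on $\operatorname{nnz}(A)/n$.*

*(i) We have $s_\tau(Q)=\Omega(n^2)$, and every lift of $Q$ has $\Omega(n^2)$ symbolic fill in the sense of Theorem 12.*

*(ii) Suppose that (1) has a KKT point $w^*$, with $m\le n$, $\|A\|\le1$, and $\operatorname{nnz}(A)=O(n)$. With suitable constant parameters, MADM uses $O(n^{1+\delta})$ storage. For $\epsilon\in(0,1)$, it produces an iterate with $\|e(w^k)\|\le\epsilon\|w^1-w^*\|_G$ in $O(n^{1+\delta}\epsilon^{-2})$ operations.*

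*Proof.* Put $p=2\lfloor n/4\rfloor$. Take the direct sum of $R$ from Theorem 12 and a matrix of order $n-p$ from Theorem 8, scaled to have smallest eigenvalue one. Part (i) follows from these theorems and Lemma 1(i).

We have $\|Q\|\le\kappa'=\max\{\kappa,7\}$. Choose $\beta_1=\beta_2=1$, $\gamma_1=\kappa'+1$, and $\gamma_2=2$. Summing (29) shows that $O(\epsilon^{-2})$ iterations suffice, which proves (ii). □

The same direct sum can be formed with the matrices of Theorem 10. Table 1 lists the three resulting families.

**Table 1.** Storage associated with the objective, for fixed $\delta$ and $\tau$.

| Nonzeros per row | Condition number | MADM | Any factor $B$ | Symbolic fill, any lift |
|---|---|---|---|---|
| $\le n^\delta$ | $O(1)$ | $O(n^{1+\delta})$ | $\Omega(n^2)$ | $\Omega(n^2)$ |
| $\le4$ | $\le n^\delta$ | $O(n)$ | $\Omega(n^{2-\delta})$ | $\Omega(n^2)$ |
| $\le4$ | unrestricted | $O(n)$ | $\Omega(n^2/\log^2n)$ | $\Omega(n^2)$ |

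## 6. Conclusion

The two costs that motivate the method of [1] can both be quadratic in $n$, even when $Q$ is well conditioned and has only $n^\delta$ nonzeros per row. The ratio between the size of the best factor and the size of $Q$ is always $O(n)$. With four nonzeros per row and unrestricted conditioning, it can be $\Omega(n/\log^2n)$.

The results are asymptotic existence statements, and the constants in Theorem 8 deteriorate rapidly as $\delta$ decreases. They give no lower bound of this order on the number of coefficients in a lift, and they do not cover iterative solution of the Newton equations. It remains open whether the factor $\log^2n$ can be removed. It is also open whether exact factors can be nearly dense when the number of nonzeros per row and the condition number are both bounded.
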